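# What coupling matrices are worth in model order reduction of linear switched systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Loewner framework for linear switched systems produces reduced models whose orders $r_1,\dots,r_D$ depend on the mode and whose states jump through coupling matrices, even when the original state is continuous. We ask whether this freedom improves the worst-case $L^2$ approximation of a stable system without jumps. Under arbitrary switching it does not: an explicit projection gives a jump-free model of order at most $\min_q r_q$ with no larger error. Under a small dwell time $\tau$, and with feedthrough allowed, the same order can be reached with an additional error $O(\sqrt\tau)$. The constant does not depend on the model, the dimensions or the number of modes, and the exponent is optimal for such a uniform bound. For a fixed positive dwell time, the least order at which jump-free systems approximate a stable minimal model arbitrarily well is the rank of its block coupling matrix, which can equal $\sum_q r_q$. As an application, the Loewner interpolant of a generic stable jump-free system of order at least $\sum_q r_q$, whenever it is defined, has relative error at least one under arbitrary switching.

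## 1 Introduction

In model order reduction (MOR), one first chooses a class of small models and then looks in that class for a good approximation of a large system. For linear time-invariant systems the choice is standard. For a linear switched system (LSS), in which an external signal selects one of $D$ linear modes at each instant, two different classes are in use.

In the first class, all modes share a state space and the state is continuous. We call such systems *jump-free*. They are produced by balancing with common Gramians [4, 7], by moment matching [5] and by the envelope method [6].

In the second class, each mode has its own state space, and *coupling matrices* transfer the state at the switching instants. The Loewner framework of Gosea, Petreczky and Antoulas [1] works in this class. So do the balancing methods of [2, 3, 8] and the piecewise projections studied recently in [9]. Upper bounds for the $L^2$ error are available under a sufficiently large dwell time [2]. They are also available without dwell time, provided that certain matrix inequalities are feasible [3].

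The method of [1] creates coupling matrices even if the original system has none, and the freedom to give each mode its own order is one of the features pointed out there. This suggests a question. *If the original system is jump-free, what can a reduced model gain from coupling matrices?* The error bounds just cited concern particular algorithms, and we know of no earlier comparison of the best errors attainable in the two classes.

The answer depends on the dwell time $\tau$. Let $\mathcal K$ be the block matrix formed by all coupling matrices of a model with orders $r_1,\dots,r_D$, and let the original system be jump-free and stable under arbitrary switching.

1. For $\tau=0$ nothing is gained. A minimal model with finite error can be projected onto $\ker(\mathcal K-DI)$. The result is jump-free, has order at most $\min_q r_q$, and is at least as accurate (Theorem 4.1 and Corollary 4.1). The same projection removes the resets of a stabilizing switched controller.
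2. For small $\tau$, the gain over jump-free models of order $\min_q r_q$, with feedthrough allowed, is $O(\sqrt\tau)$ (Theorem 5.1). This holds however fast the dynamics of the model are. A family of uniformly bounded systems, whose number of modes depends on $\tau$, attains this rate (Theorem 5.2).
3. For fixed $\tau>0$, a stable minimal model is a limit of jump-free systems of order $n$ exactly when $n\ge\operatorname{rank}\mathcal K$ (Theorem 5.3).

Several ingredients have a history. Frequent jumps are known to compress a generator to a subspace, as in quantum Zeno dynamics [11] and in the averaging of switched differential-algebraic equations [12]. Bounded products of jump matrices appear in the stability theory of impulsive systems [13], and the relation between fast dynamics and jumps is used in [14]. We also use the convexity argument behind the time-stepping methods of Shu and Osher [15], the extremality of the identity in a normed algebra [16], and a volume argument in the manner of Danzer and Grünbaum [17].

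Section 2 fixes the notation and Section 3 recalls the Loewner construction. Section 4 treats arbitrary switching, and Section 5 treats positive dwell times. Section 6 applies the results to Loewner models, and Section 7 concludes.

## 2 Linear switched systems

**Definition 2.1.** Let $Q=\{1,\dots,D\}$ with $D\ge2$. An LSS $\Sigma$ of orders $(n_1,\dots,n_D)$, $n_q\ge0$, is given by

$$
\dot x=A_{\sigma}x+B_{\sigma}u,\qquad y=C_{\sigma}x+F_{\sigma}u,\qquad x(0)=0,
$$

where $x(t)\in\mathbb R^{n_{\sigma(t)}}$. The signal $\sigma:[0,\infty)\to Q$ is left-continuous and has finitely many switches on bounded intervals. At a switch from $p$ to $q$,

$$
x(t+)=K_{p,q}\,x(t),\qquad K_{p,q}\in\mathbb R^{n_q\times n_p}.
$$

We set $K_{q,q}=I$. The system is *jump-free of order $n$* if all $n_q=n$ and all $K_{p,q}=I$.

This is the setting of [1], with the invertible descriptor matrices absorbed and a feedthrough $F_q$ allowed. Jump-free systems are usually denoted by $\Gamma$. Vectors carry the Euclidean norm $|\cdot|$, and matrices carry the induced norm.

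**Definition 2.2.** A signal has *dwell time* $\tau\ge0$ if each maximal interval on which it is constant has length at least $\tau$. The gain $\|\Sigma\|_\tau\in[0,\infty]$ is the supremum of the norm of $u\mapsto y$ on $L^2(0,T)$, over all $T$ and all such signals. The system is *$\tau$-stable* if there are $M,\alpha>0$ such that, for all these signals, its transition matrices satisfy

$$
\|\Psi_\sigma(t,s)\|\le Me^{-\alpha(t-s)},\qquad 0\le s\le t.
$$

Thus $\tau=0$ means arbitrary switching. In a difference $\Gamma-\Sigma$, both systems receive the same input and the same switching signal. For a given $\Gamma$ and $\mathbf r=(r_1,\dots,r_D)$, put $r_{\min}=\min_q r_q$ and

$$
\begin{aligned}
\mathcal E_\tau(\mathbf r)&=\inf\{\|\Gamma-\Sigma\|_\tau:\ \Sigma\text{ has order at most }r_q\text{ in each mode }q\},\\
\mathcal E^\circ_\tau(r)&=\inf\{\|\Gamma-\hat\Gamma\|_\tau:\ \hat\Gamma\text{ is jump-free of order at most }r\}.
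\end{aligned}
$$

Directly from the definitions,

$$
\mathcal E_\tau(\mathbf r)\le\mathcal E^\circ_\tau(r_{\min})\le\mathcal E^\circ_0(r_{\min}).\tag{1}
$$

**Definition 2.3.** The *block coupling matrix* $\mathcal K$ of $\Sigma$ is the square matrix of size $\sum_q n_q$ with $K_{p,q}$ in block row $q$ and block column $p$.

We need some standard realization theory, see [18]. Consider the matrices

$$
\Psi=e^{t_kA_{q_k}}K_{q_{k-1},q_k}\cdots K_{q_1,q_2}e^{t_1A_{q_1}},\qquad k\ge1,\quad t_i\ge0.
$$

The reachable space of mode $q$ is spanned by the columns of all $\Psi B_{q_1}$ with $q_k=q$. Its unobservable space is the common kernel of all $C_{q_k}\Psi$ with $q_1=q$. The system is *minimal* if these spaces are $\mathbb R^{n_q}$ and $\{0\}$, respectively, for every $q$.

Both families of spaces are invariant under the $A_q$ and the $K_{p,q}$. Restricting to the first family and factoring out its intersection with the second gives a minimal system with the same input-output maps and no larger orders. We call it the *minimal part* of $\Sigma$.

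Fix $\tau>0$, and consider switching signals on finite intervals whose pieces all have length at least $\tau$.

- A *past* of mode $q$ is such a signal ending in $q$, together with an $L^2$ input. It determines a terminal state.
- A *future* of mode $q$ is such a signal starting in $q$, together with an $L^2$ function $v$. It determines the functional $x\mapsto\int v^Ty$, where $y$ is the zero-input response from the state $x$.

**Lemma 2.1.** *Let $\Sigma$ be minimal. Each mode $q$ has $n_q$ pasts whose terminal states are the columns of an invertible matrix $R_q$. It also has $n_q$ futures whose functionals are the rows of an invertible matrix $O_q$.*

**Proof of Lemma 2.1.** Suppose that a row vector annihilates all terminal states. Inputs concentrated near time zero show that it annihilates $\Psi B_{q_1}$ whenever $q_k=q$ and all $t_i\ge\tau$. By analyticity the same holds for all $t_i\ge0$, so the vector is zero. The argument for futures is dual. ∎

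## 3 The Loewner framework for LSS

We recall the construction of [1, Section 5] for single-input single-output (SISO) systems without feedthrough. Let $\Phi_q(s)=(sI-A_q)^{-1}$. For each mode $q$ one chooses $r_q\ge1$ right tuples and $r_q$ left tuples of modes and interpolation points. They define the columns

$$
\Phi_q(\lambda_1)K_{q_2,q}\Phi_{q_2}(\lambda_2)\cdots\Phi_{q_i}(\lambda_i)B_{q_i}
$$

of a matrix $\mathcal R_q$, and the rows

$$
C_{q_1}\Phi_{q_1}(\mu_1)\cdots\Phi_{q_{j-1}}(\mu_{j-1})K_{q,q_{j-1}}\Phi_q(\mu_j)
$$

of a matrix $\mathcal O_q$. The tuples are nested. If $i\ge2$, deleting the first two factors of a column leaves a column of $\mathcal R_{q_2}$. If $j\ge2$, deleting the last two factors of a row leaves a row of $\mathcal O_{q_{j-1}}$.

The Loewner matrices are $\mathbb L_q=-\mathcal O_q\mathcal R_q$. With $\mathcal Y_q=(\mathcal O_q\mathcal R_q)^{-1}\mathcal O_q$, the *Loewner model* $\hat\Sigma$ is

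$$
\hat A_q=\mathcal Y_qA_q\mathcal R_q,\quad \hat B_q=\mathcal Y_qB_q,\quad \hat C_q=C_q\mathcal R_q,\quad \hat F_q=0,\quad \hat K_{p,q}=\mathcal Y_qK_{p,q}\mathcal R_p.
$$

It is shown in [1] that these matrices can be computed from samples of generalized transfer functions. We say that the model is *defined* if every $\mathbb L_q$ is invertible and no point used in mode $q$ is an eigenvalue of $A_q$ or $\hat A_q$. Complex points are allowed. The output of the model may then be complex.

Applying the same tuples to the model gives

$$
\hat{\mathcal R}_q=I,\qquad \hat{\mathcal O}_q=\mathcal O_q\mathcal R_q.\tag{2}
$$

Indeed, let $e,e'$ be unit vectors with $\mathcal R_qe=\Phi_q(\lambda)K_{p,q}\mathcal R_pe'$. Multiplication by $\mathcal Y_q(\lambda I-A_q)$ gives $(\lambda I-\hat A_q)e=\hat K_{p,q}e'$. The columns $\Phi_q(\lambda)B_q$ are treated in the same way, and the first identity follows by induction on the length of the tuples. The second is dual.

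## 4 Removing the coupling matrices – the case $\tau=0$

### 4.1 Products of coupling matrices

We begin with the idea in the simplest case.

**Example 4.1.** Let $D=2$. A very short visit from mode 1 to mode 2 hardly affects a jump-free system, but it multiplies the state of a model by $K_{2,1}K_{1,2}$. One therefore expects that only the states fixed by this round trip are useful. They correspond to the pairs $(\xi_1,\xi_2)$ with $\xi_2=K_{1,2}\xi_1$ and $\xi_1=K_{2,1}\xi_2$, that is, to $\ker(\mathcal K-2I)$.

**Definition 4.1.** A *path product* from $p$ to $q$ is a matrix $K_{q_{j-1},q_j}\cdots K_{q_0,q_1}$ with $q_0=p$, $q_j=q$ and $j\ge1$. Modes may be repeated. The closed convex hull of these products is denoted by $\mathcal C_{p,q}$. The system has *bounded couplings* if all the sets $\mathcal C_{p,q}$ are bounded.

Note that $I\in\mathcal C_{q,q}$ and $\mathcal C_{q,s}\,\mathcal C_{p,q}\subseteq\mathcal C_{p,s}$.

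**Lemma 4.1.** *Let $0=t_0<\dots<t_N=T$, let $q_1,\dots,q_N\in Q$ be arbitrary, and let $P_i\in\mathcal C_{q_i,q_{i+1}}$ for $i<N$. Consider the system that follows mode $q_i$ on $(t_{i-1},t_i]$ and whose state is multiplied by $P_i$ at time $t_i$. Its gain on $L^2(0,T)$ is at most $\|\Sigma\|_0$. If $\Sigma$ is $0$-stable with constants $M,\alpha$, its transition matrix from $0$ to $T$ has norm at most $Me^{-\alpha T}$.*

**Proof of Lemma 4.1.** Suppose first that each $P_i$ is a path product. Immediately after $t_i$, visit the intermediate modes of its path, each for a time $\varepsilon$. This is a switching signal for $\Sigma$. As $\varepsilon\to0$, the transition matrix converges to that of the stated system. For each fixed input, the output converges in $L^2(0,T)$. Both bounds follow in this case.

The input-output operator and the transition matrix are continuous and affine in each $P_i$ separately. Since norms are convex, the bounds extend to the closed convex hulls, one index at a time. ∎

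**Lemma 4.2.** *The system $\Sigma$ has bounded couplings if it is $0$-stable. The same holds if it is minimal and $\|\Sigma\|_0<\infty$.*

**Proof of Lemma 4.2.** For the first claim, take $N=2$ and $T\to0$ in Lemma 4.1.

For the second, use the pasts and futures of Lemma 2.1. Concatenate a past of mode $p$ with input $u$, a jump $P\in\mathcal C_{p,q}$, and a future of mode $q$ with function $v$. By Lemma 4.1, the corresponding entry of $O_qPR_p$ has modulus at most $\|\Sigma\|_0\|u\|\|v\|$. Since $O_q$ and $R_p$ are invertible, $\mathcal C_{p,q}$ is bounded. ∎

### 4.2 Construction of the jump-free model

Let $\Sigma$ have bounded couplings. For $j\ge1$, the $(q,p)$ block of $\mathcal K^j$ is a sum of $D^{j-1}$ path products. Hence the $(q,p)$ block of $(\mathcal K/D)^j$ lies in $D^{-1}\mathcal C_{p,q}$.

In particular, the powers of $\mathcal K/D$ are bounded. Their Cesàro means therefore converge to the spectral projector $\Pi$ onto $\ker(\mathcal K-DI)$. The blocks of $\Pi$ again lie in $D^{-1}\mathcal C_{p,q}$.

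**Procedure 1.** Let $\rho=\dim\ker(\mathcal K-DI)$. Take a rank factorization $D\Pi=VW$, and split it into blocks $V_q\in\mathbb R^{n_q\times\rho}$ and $W_q\in\mathbb R^{\rho\times n_q}$. The *core* $\Sigma^\circ$ is the jump-free system of order $\rho$ with

$$
A_q^\circ=W_qA_qV_q,\qquad B_q^\circ=W_qB_q,\qquad C_q^\circ=C_qV_q,\qquad F_q^\circ=F_q.
$$

Another factorization changes the core only by a state transformation. By construction,

$$
WV=DI_\rho,\qquad \mathcal KV=DV,\qquad V_qW_p\in\mathcal C_{p,q}.\tag{3}
$$

The first identity says that the mean of the matrices $W_qV_q$ is the identity. Boundedness forces much more.

**Lemma 4.3.** *For all $p,q\in Q$ and $P\in\mathcal C_{p,q}$, we have $W_qPV_p=I_\rho$. In particular, $W_qV_q=I_\rho$ and $\rho\le\min_q n_q$.*

**Proof of Lemma 4.3.** Let $\mathcal G$ consist of $I_\rho$ and all the matrices $W_qPV_p$. This set is bounded, and it is closed under multiplication by the last relation in (3). All its elements are therefore contractions for the norm $|z|_*=\sup_{G\in\mathcal G}|Gz|$.

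By (3), $I_\rho=D^{-j-1}W\mathcal K^jV$. Thus $I_\rho$ is the arithmetic mean of the matrices $W_qPV_p$ over all $D^{j+1}$ paths of length $j$. Write one of these matrices as $I+Z$. The mean of the others is $I-\eta Z$, with $\eta=1/(D^{j+1}-1)$. Both are contractions. Hence, for $t\ge0$, so are

$$
e^{tZ}=e^{-t}e^{t(I+Z)}\qquad\text{and}\qquad e^{-t\eta Z}=e^{-t}e^{t(I-\eta Z)}.
$$

It follows that $e^{tZ}$ is bounded for $t\in\mathbb R$. So $Z$ is diagonalizable and its eigenvalues $\lambda$ lie on the imaginary axis. They also satisfy $|1+\lambda|\le1$, which gives $Z=0$.

This proves the identity for path products. It extends to $\mathcal C_{p,q}$ by convexity and continuity. ∎

**Theorem 4.1.** *Let $\Sigma$ have bounded couplings. Then its core has order at most $\min_q n_q$, and for every jump-free system $\Gamma$,*

$$
\|\Gamma-\Sigma^\circ\|_0\le\|\Gamma-\Sigma\|_0.
$$

*If $\Sigma$ is $0$-stable with decay rate $\alpha$, then so is $\Sigma^\circ$.*

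**Proof of Theorem 4.1.** The bound on the order is in Lemma 4.3. We first prove that $\|\Sigma^\circ\|_0\le\|\Sigma\|_0$.

Fix $\sigma$, $T$ and a smooth input $u$. Take a partition of $[0,T]$ that contains the switching times. Let $\delta_i=t_i-t_{i-1}$, and let $q_i$ be the mode on $(t_{i-1},t_i]$. By (3), Lemma 4.1 applies with $P_i=V_{q_{i+1}}W_{q_i}$.

Let $x$ be the state of that system, and put $z_i=W_{q_i}x(t_i)$ and $z_0=0$. Then $x(t_{i-1}+)=V_{q_i}z_{i-1}$. Since $W_{q_i}V_{q_i}=I$, variation of constants gives

$$
z_i=z_{i-1}+\delta_i\big(A^\circ_{q_i}z_{i-1}+B^\circ_{q_i}u(t_{i-1})\big)+O\big(\delta_i^2(1+|z_{i-1}|)\big).
$$

This is Euler's method for the core, up to a second-order term in each step. As the mesh tends to zero, the discrete Gronwall inequality gives $\max_i|z_i-z(t_i)|\to0$, where $z$ is the state of $\Sigma^\circ$.

On $(t_{i-1},t_i]$ we have $x(t)=V_{q_i}z_{i-1}+O(\delta_i)$. The outputs therefore converge uniformly to the output of $\Sigma^\circ$. Lemma 4.1 and the density of smooth inputs give $\|\Sigma^\circ\|_0\le\|\Sigma\|_0$. The same argument, with $u=0$ and $x(0)=V_{q_1}z_0$ for an arbitrary $z_0$, proves the stability statement.

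Now let $\Gamma$ be jump-free of order $n$. The system $\Gamma-\Sigma$ has the bounded couplings $\operatorname{diag}(I_n,K_{p,q})$. Up to a permutation, its block coupling matrix is $(\mathbf 1\mathbf 1^T\otimes I_n)\oplus\mathcal K$, where $\mathbf 1\in\mathbb R^D$ is the vector of ones. Procedure 1 can thus be carried out with the blocks

$$
\operatorname{diag}(I_n,V_q),\qquad \operatorname{diag}(I_n,W_q).\tag{4}
$$

The resulting core is $\Gamma-\Sigma^\circ$, and the first part applies. ∎

**Corollary 4.1.** *Let $\Gamma$ be jump-free with $\|\Gamma\|_0<\infty$.*

*(a) For every $\mathbf r$, we have $\mathcal E_0(\mathbf r)=\mathcal E_0^\circ(r_{\min})$.*

*(b) Let $\Sigma$ have no feedthrough. Suppose that some path product $P$ from a mode $p$ to itself does not have the eigenvalue $1$. Then $\|\Gamma-\Sigma\|_0\ge\|\Gamma\|_0$.*

**Proof of Corollary 4.1.** In both parts, only models with finite error need to be considered. Such a model has finite gain. By Lemma 4.2, its minimal part has bounded couplings. Part (a) now follows from Theorem 4.1 and (1).

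For (b), passing to the minimal part creates no new eigenvalues of $P$. In the minimal part, the powers of $P$ are bounded, so their Cesàro means tend to zero. Thus $0\in\mathcal C_{p,p}$, and Lemma 4.3 gives $\rho=0$. The core is the zero system, and Theorem 4.1 gives the claim. ∎

State resets are also used in switched controllers, see [10]. Since Procedure 1 depends only on the coupling matrices, it is compatible with feedback.

**Corollary 4.2.** *Consider a jump-free plant with no feedthrough from the control input to the measured output. Let the controller be an LSS driven by the same switching signal, and suppose that the closed loop is $0$-stable. Then the controller has bounded couplings. Replacing it by its core preserves $0$-stability and does not increase the gain $\|\cdot\|_0$ from the external inputs to the performance outputs of the plant.*

**Proof of Corollary 4.2.** Let $(A_q,B_q,C_q,F_q)$ and $K_{p,q}$ describe the controller. The closed loop has couplings $\operatorname{diag}(I,K_{p,q})$, which are bounded by Lemma 4.2. Projecting the closed loop with (4) replaces $A_q,B_q,C_q$ by $W_qA_qV_q$, $W_qB_q$, $C_qV_q$ and changes nothing else. So the core of the closed loop is the loop closed with the core of the controller. Apply Theorem 4.1 with $\Gamma=0$. ∎

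## 5 Removing the coupling matrices – the case $\tau>0$

A model designed for dwell time $\tau$ may have unbounded couplings and dynamics much faster than $1/\tau$. The limit used in Section 4 then gives no uniform information. We use a different construction, whose analysis requires no estimate of the matrices of the model.

### 5.1 Construction of a model of the smallest order

Let $\varphi_k(Z)=\sum_{j\ge0}Z^j/(j+k)!$.

**Procedure 2.** Fix a mode $p$ and a step $h\ge\tau$. Given an LSS $\Sigma$, put

$$
\Theta_q=e^{\tau A_p}K_{q,p}\,e^{hA_q}K_{p,q}.
$$

Let $\Sigma^h$ be the jump-free system of order $n_p$ with

$$
\begin{aligned}
A_q^h&=h^{-1}(\Theta_q-I), & B_q^h&=e^{\tau A_p}K_{q,p}\,\varphi_1(hA_q)B_q,\\
C_q^h&=C_q\,\varphi_1(hA_q)K_{p,q}, & F_q^h&=F_q+h\,C_q\,\varphi_2(hA_q)B_q.
\end{aligned}
$$

**Lemma 5.1.** *For every LSS $\Sigma$, we have $\|\Sigma^h\|_0\le\|\Sigma\|_\tau$. If $\Sigma$ is $\tau$-stable, then $\Sigma^h$ is $0$-stable.*

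**Proof of Lemma 5.1.** Consider the following cycle, started from a state $z$ of mode $p$. Run mode $q$ for a time $h$ with a constant input $v$, and then run mode $p$ for a time $\tau$ with zero input. Let $z^+$ be the final state, and let $w$ be the mean output during the first phase. Variation of constants gives

$$
z^+=z+h(A_q^hz+B_q^hv),\qquad w=C_q^hz+F_q^hv.\tag{5}
$$

Any sequence of cycles has dwell time $\tau$. In one cycle, the input energy is $h|v|^2$ and the output energy is at least $h|w|^2$.

Suppose that $\gamma=\|\Sigma\|_\tau<\infty$, and define

$$
\psi(z)=\sup\ h\sum_k\big(|w_k|^2-\gamma^2|v_k|^2\big).
$$

The supremum is over all finite sequences $(q_k,v_k)$ applied to (5) from the state $z$, including the empty sequence. Then $\psi$ takes values in $[0,\infty]$ and $\psi(0)=0$. It is convex, as a supremum of convex functions of $z$.

We claim that for $0<\delta\le h$ and all $q,z,v$,

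$$
\psi\big(z+\delta(A_q^hz+B_q^hv)\big)\le\psi(z)+\delta\big(\gamma^2|v|^2-|C_q^hz+F_q^hv|^2\big).\tag{6}
$$

For $\delta=h$, this follows by putting $(q,v)$ in front of a sequence. For smaller $\delta$, the argument of $\psi$ on the left is $(1-\delta/h)z+(\delta/h)z^+$, so (6) follows by convexity.

Now take an arbitrary switching signal on $[0,T]$ and a smooth input. Apply Euler's method to $\Sigma^h$, starting at zero, on a partition of mesh at most $h$ that contains the switching times. Let $u_i$ and $y_i$ be the input and output values in step $i$. Summing (6) and using $\psi\ge0$ gives

$$
\sum_i\delta_i|y_i|^2\le\gamma^2\sum_i\delta_i|u_i|^2.
$$

Letting the mesh tend to zero proves $\|\Sigma^h\|_0\le\gamma$.

If $\Sigma$ is $\tau$-stable, then $\|\Theta_{q_j}\cdots\Theta_{q_1}\|\le Me^{-\alpha jh}$. Define a norm by $|z|_*=\sup e^{\alpha jh}|\Theta_{q_j}\cdots\Theta_{q_1}z|$, where the supremum includes the empty product. Then $\|\Theta_q\|_*\le e^{-\alpha h}$, and hence

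$$
\|e^{tA_q^h}\|_*\le\exp\big(-t(1-e^{-\alpha h})/h\big)\qquad\text{for all } q \text{ and } t\ge0.
$$

This proves $0$-stability. ∎

For a $0$-stable jump-free system $\Gamma$ of positive order, let

$$
a=\max_q\|A_q\|,\qquad b=\max_q\|B_q\|,\qquad c=\max_q\|C_q\|.
$$

Let $g$ be the gain, under arbitrary switching, of the map $f\mapsto x$ defined by $\dot x=A_\sigma x+f$. In terms of the stability constants, $g\le M/\alpha$.

**Theorem 5.1.** *Let $\Gamma$ be as above, let $0<\tau\le1/(64a^3g^2)$, and put $h=\sqrt{\tau/a}$. For every LSS $\Sigma$ and every choice of the mode $p$,*

$$
\|\Gamma-\Sigma^h\|_0\le\|\Gamma-\Sigma\|_\tau+8abc\,g^2\sqrt{a\tau}.
$$

*Consequently, for every $\mathbf r$,*

$$
\mathcal E_0^\circ(r_{\min})-8abc\,g^2\sqrt{a\tau}\ \le\ \mathcal E_\tau(\mathbf r)\ \le\ \mathcal E_0^\circ(r_{\min}).
$$

**Proof of Theorem 5.1.** All matrices in this proof belong to $\Gamma$. A constant switching signal gives $g\ge\|A_q^{-1}\|\ge1/a$. Put $\delta=ah=\sqrt{a\tau}$. Then $\delta\le1/(8ag)\le1/8$ and $\tau=\delta h\le h$, so Procedure 2 applies.

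The procedure respects differences: $(\Gamma-\Sigma)^h=\Gamma^h-\Sigma^h$. Lemma 5.1 therefore gives

$$
\|\Gamma-\Sigma^h\|_0\le\|\Gamma-\Sigma\|_\tau+\|\Gamma-\Gamma^h\|_0.
$$

It remains to bound the last term. The couplings of $\Gamma$ are identities, so the power series give

$$
\begin{aligned}
\|A_q^h-A_q\|&\le h^{-1}\big(e^{\delta+\delta^2}-1-\delta\big)\le2a\delta, &
\|B_q^h-B_q\|&\le b\big(e^{\delta+\delta^2}-1\big)\le2b\delta,\\
\|C_q^h-C_q\|&\le c\big(\varphi_1(\delta)-1\big)\le c\delta, &
\|F_q^h-F_q\|&\le hbc\,\varphi_2(\delta)\le bcg\delta.
\end{aligned}
$$

Fix $\sigma$ and $T$. Let $G$ and $G^h$ be the operators $f\mapsto x$ on $L^2(0,T)$ for $A_\sigma$ and $A_\sigma^h$. They satisfy $G^h=G+G(A_\sigma^h-A_\sigma)G^h$. Since $2ag\delta\le1/4$, we obtain

$$
\|G^h\|\le\tfrac43g,\qquad \|G^h-G\|\le\tfrac83ag^2\delta.
$$

Omitting the index $\sigma$, the input-output operator of $\Gamma^h-\Gamma$ is

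$$
(C^h-C)G^hB^h+CG^h(B^h-B)+C(G^h-G)B+(F^h-F).
$$

Using $\|B_q^h\|\le\frac54b$ and $ag\ge1$, its norm is at most

$$
bcg\delta\left(\tfrac53+\tfrac83+\tfrac83ag+1\right)\le8abc\,g^2\delta.
$$

This proves the first statement. For the second, choose $p$ with $r_p=r_{\min}$ and use (1). ∎

**Remark 5.1.** If $\Sigma$ is itself jump-free, the second phase of each cycle can be omitted and one can take $h=\tau$. The same proof, with $\delta=a\tau$, gives

$$
\mathcal E_\tau^\circ(r)\ge\mathcal E_0^\circ(r)-8a^2bc\,g^2\tau
$$

for the same range of $\tau$. The dwell time alone thus lowers the best error by $O(\tau)$. Any improvement of larger order must come from the larger model class.

### 5.2 Sharpness of the square root

**Theorem 5.2.** *Let $r\ge0$ and $0<\tau\le1/64$. There are $D>r$ and a $0$-stable jump-free SISO system $\Gamma$ with $D$ modes and order $D$, satisfying $a=g=1$ and $b=c=\sqrt3$, such that*

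$$
\sqrt\tau\ \le\ \mathcal E_0^\circ(r)-\mathcal E_\tau(D,\dots,D,r)\ \le\ 24\sqrt\tau.
$$

**Proof of Theorem 5.2.** Put $\gamma=(1+\sqrt{8\tau})^{-1/2}$. For $s=\sqrt\tau\le1/8$ we have

$$
(1-s)^2(1+\sqrt8\,s)\ge1+s\big(\sqrt8-2-2\sqrt8\,s\big)>1.
$$

Hence $\gamma<1-\sqrt\tau$, and we can choose $\varepsilon\in(0,1/4)$ with $1-4\varepsilon\ge\gamma+\sqrt\tau$. Let $d=(r+1)^2$, take an integer $N\ge\varepsilon^{-d-1}$, and put $D=N+1$.

Define $\Gamma$ by $A_q=-I_D$ and $F_q=0$ for all $q$, and by

$$
B_q=e_D+\sqrt2\,e_q,\quad C_q=(e_D-\sqrt2\,e_q)^T\quad(q\le N),\qquad B_D=0,\quad C_D=0.
$$

For $p,q\le N$, the number $C_pB_q$ is $-1$ if $p=q$ and $1$ otherwise. The constants $a,b,c,g$ are as stated, and the upper bound follows from Theorem 5.1. For the lower bound, we show that $\mathcal E_\tau(D,\dots,D,r)\le\gamma$ and $\mathcal E_0^\circ(r)\ge1-4\varepsilon$.

*Step 1: a model with error at most $\gamma$.* Let $\Sigma$ agree with $\Gamma$ in the modes $q\le N$, with identity couplings between them, and let it have order zero in mode $D$.

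Fix a signal with dwell time $\tau$ and a horizon $T$. Call a maximal subinterval of $[0,T]$ on which $\sigma\ne D$ a *run*. The output error vanishes outside the runs. In a run starting at $t_0$, it equals $e^{-(t-t_0)}C_{\sigma(t)}x(t_0)$, where $x$ is the state of $\Gamma$. Since $|C_pB_q|\le1$, for every $p$ we have

$$
|C_px(t_0)|\le\xi:=\int_0^{t_0}e^{-(t_0-t)}\,\mathbf 1_{\{\sigma(t)\ne D\}}\,|u(t)|\,dt.
$$

Let the run have length $\ell$. Put $\omega=(1-e^{-2\ell})/2$, and let $U$ be the $L^2$ norm of $u$ on the run. The error energy on the run is at most $\omega\xi^2$.

Consecutive runs are at least $\tau$ apart. The value $\xi'$ for the next run, taken to be zero if there is none, therefore satisfies

$$
\xi'\le e^{-\tau}\big(\sqrt{1-2\omega}\,\xi+\sqrt\omega\,U\big).
$$

By the Cauchy–Schwarz inequality,

$$
\xi'^2\le e^{-2\tau}\left(\frac{1-2\omega}{1-\omega}+\frac{\omega}{\gamma^2}\right)\big((1-\omega)\xi^2+\gamma^2U^2\big).
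$$

Since $(1-2\omega)/(1-\omega)\le1-\omega-\omega^2$, the first bracket is at most

$$
1+\omega\sqrt{8\tau}-\omega^2\le1+2\tau\le e^{2\tau}.
$$

It follows that $\omega\xi^2\le\xi^2-\xi'^2+\gamma^2U^2$. We sum over the runs, noting that $\xi=0$ for the first one. This gives $\|\Gamma-\Sigma\|_\tau\le\gamma$.

*Step 2: a lower bound for jump-free models.* Let $\hat\Gamma$ be jump-free of order $r$, padding with zeros if its order is smaller. For a probability vector $\theta\in\mathbb R^N$, let $\Gamma_\theta$ and $\hat\Gamma_\theta$ be the time-invariant systems obtained by averaging the system matrices with weights $\theta_q$. Their $L^2$ gains satisfy

$$
\|\Gamma_\theta-\hat\Gamma_\theta\|\le\|\Gamma-\hat\Gamma\|_0.\tag{7}
$$

To see this, switch periodically, spending a fraction $\theta_q$ of each period in mode $q$, and let the period tend to zero. On $[0,T]$ the coefficients converge weak-$*$ to their averages. The states then converge uniformly, by Gronwall's inequality, and the outputs converge weakly in $L^2$. Weak lower semicontinuity of the norm gives (7).

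The transfer function of $\Gamma_\theta$ is $(1-2|\theta|^2)/(s+1)$. We shall find a concentrated vector $\theta$ and a spread-out vector $\theta'$ with $\hat\Gamma_\theta=\hat\Gamma_{\theta'}$.

Regard the system matrices of $\hat\Gamma$ in mode $q$ as a point $S_q\in\mathbb R^d$. Let $H$ be the convex hull of $S_1,\dots,S_N$. We measure volume in the affine hull of $H$, giving a single point volume one if this hull has dimension zero. Each of the $N$ sets

$$
(1-\varepsilon)S_q+\varepsilon H\subseteq H
$$

has volume at least $\varepsilon^d\operatorname{vol}H$. Some point $S$ therefore belongs to $m\ge N\varepsilon^d\ge1/\varepsilon$ of them.

For each of these $m$ indices $q$, we can write $S=\sum_j\theta_j^{(q)}S_j$, where $\theta^{(q)}=(1-\varepsilon)e_q+\varepsilon\eta^{(q)}$ and $\eta^{(q)}$ is a probability vector. Let $\theta$ be one of the $\theta^{(q)}$, and let $\theta'$ be their mean. Then $\hat\Gamma_\theta=\hat\Gamma_{\theta'}$ and $|\theta|^2\ge1-2\varepsilon$. Every entry of $\theta'$ is at most $1/m+\varepsilon\le2\varepsilon$, so $|\theta'|^2\le2\varepsilon$. By (7),

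$$
2\|\Gamma-\hat\Gamma\|_0\ge\|\Gamma_\theta-\Gamma_{\theta'}\|=2\big(|\theta|^2-|\theta'|^2\big)\ge2(1-4\varepsilon).
$$

Hence $\mathcal E_0^\circ(r)\ge1-4\varepsilon\ge\gamma+\sqrt\tau$. ∎

### 5.3 Removal with arbitrarily small loss of accuracy

We now keep $\tau>0$ fixed and ask how many states are needed to imitate the jumps by fast transients.

**Procedure 3.** Given $\Sigma$ and $n\ge\operatorname{rank}\mathcal K$, factor $\mathcal K=YX$ with inner dimension $n$. The blocks $Y_q\in\mathbb R^{n_q\times n}$ and $X_p\in\mathbb R^{n\times n_p}$ satisfy $Y_qX_p=K_{p,q}$. In particular $Y_qX_q=I$, so $J_q=I-X_qY_q$ is a projector. For $\varepsilon>0$, let $\Gamma_\varepsilon$ be the jump-free system of order $n$ with matrices

$$
X_qA_qY_q-\varepsilon^{-1}J_q,\qquad X_qB_q,\qquad C_qY_q,\qquad F_q.
$$

**Theorem 5.3.** *Let $\tau>0$, and let $\Sigma$ be $\tau$-stable.*

*(a) If $n\ge\operatorname{rank}\mathcal K$, then $\|\Sigma-\Gamma_\varepsilon\|_\tau=O(e^{-\tau/\varepsilon})$ as $\varepsilon\to0$.*

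*(b) If $\Sigma$ is minimal, there is $\beta>0$ such that $\|\Sigma-\Gamma\|_\tau\ge\beta$ for every jump-free $\Gamma$ of order less than $\operatorname{rank}\mathcal K$.*

**Proof of Theorem 5.3.** (a) In mode $q$, write the state of $\Gamma_\varepsilon$ as $x=X_qz+w$, where $z=Y_qx$ and $w=J_qx$. Then

$$
\dot z=A_qz+B_qu,\qquad \dot w=-w/\varepsilon,\qquad y_\varepsilon=C_qz+F_qu.
$$

Fix a signal with dwell time $\tau$ and a horizon $T$. Let $z_i,w_i$ be the values just before the switching times $t_i<T$. Below, $\kappa$ denotes constants independent of $\varepsilon$, $\sigma$, $T$ and $u$. At a switch from $p$ to $q$,

$$
z(t_i+)=K_{p,q}z_i+Y_qw_i,\qquad w(t_i+)=J_q(X_pz_i+w_i).
$$

Since $w_1=0$ and $t_{i+1}-t_i\ge\tau$, it follows that

$$
\|(w_i)\|_{\ell^2}\le\kappa e^{-\tau/\varepsilon}\big(\|(z_i)\|_{\ell^2}+\|(w_i)\|_{\ell^2}\big).
$$

Moreover, $z(t)$ is the state of $\Sigma$ plus $\sum_{t_i<t}\Psi_\sigma(t,t_i+)Y_{\sigma(t_i+)}w_i$. The dwell time bounds $\sum_ie^{-\alpha|t-t_i|}$ uniformly in $t$. Stability and the Schur test therefore give

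$$
\|(z_i)\|_{\ell^2}\le\kappa\big(\|u\|_{L^2}+\|(w_i)\|_{\ell^2}\big),\qquad \|y-y_\varepsilon\|_{L^2}\le\kappa\|(w_i)\|_{\ell^2}.
$$

For small $\varepsilon$, the three inequalities combine to $\|y-y_\varepsilon\|_{L^2}\le\kappa e^{-\tau/\varepsilon}\|u\|_{L^2}$.

(b) Take the pasts and futures of Lemma 2.1 for all modes. Any of these pasts followed by any of these futures has dwell time $\tau$. Record the resulting numbers $\int v^Ty$ in a matrix $\mathcal H(\Sigma)$, with rows indexed by futures and columns by pasts. Then

$$
\mathcal H(\Sigma)=\operatorname{diag}(O_1,\dots,O_D)\ \mathcal K\ \operatorname{diag}(R_1,\dots,R_D),
$$

so $\mathcal H(\Sigma)$ has the same rank as $\mathcal K$.

The same experiments on a jump-free system $\Gamma$ give a matrix $\mathcal H(\Gamma)$ that factors through the state space of $\Gamma$. Its rank is at most the order of $\Gamma$. Also, $\|\mathcal H(\Sigma)-\mathcal H(\Gamma)\|\le\kappa\|\Sigma-\Gamma\|_\tau$, where $\kappa$ depends only on the experiments. A matrix has positive distance from the set of matrices of smaller rank, which proves the claim. ∎

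**Corollary 5.1.** *Let $\tau>0$ and $r_1,\dots,r_D\ge1$. For every $\Gamma$ and every $\tau$-stable model $\Sigma$ of orders $\mathbf r$,*

$$
\mathcal E_\tau^\circ(r_1+\dots+r_D)\le\|\Gamma-\Sigma\|_\tau.
$$

*The order $r_1+\dots+r_D$ cannot be lowered in general, even for jump-free $\Gamma$ with $\|\Gamma\|_\tau<\infty$.*

**Proof of Corollary 5.1.** The inequality follows from Theorem 5.3(a), since $\operatorname{rank}\mathcal K\le\sum_qr_q$.

For the second claim, let the modes of $\Sigma$ be minimal, exponentially stable linear systems of orders $r_q$, and let $K_{p,q}=0$ for $p\ne q$. Then $\Sigma$ is minimal and $\tau$-stable, and $\mathcal K=I$. Take $\Gamma=\Gamma_\varepsilon$. As $\varepsilon\to0$, the error $\|\Gamma-\Sigma\|_\tau$ tends to zero. By Theorem 5.3(b), however, $\mathcal E_\tau^\circ(\sum_qr_q-1)\ge\beta/2$ for all small $\varepsilon$. ∎

**Remark 5.2.** The systems $\Gamma_\varepsilon$ in this proof are stiff: $a\tau\to\infty$ as $\varepsilon\to0$. They lie outside the range of Theorem 5.1.

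## 6 Application to Loewner models

### 6.1 Generic systems

For a jump-free original system, put

$$
\Delta(\Gamma)=\det\begin{bmatrix}\mathcal O_1\mathcal R_1&\mathcal O_1\mathcal R_2\\ \mathcal O_2\mathcal R_1&\mathcal O_2\mathcal R_2\end{bmatrix}.
$$

The four blocks are the data matrices $-\mathbb L_1$, $\Xi_{2,1}$, $\Xi_{1,2}$ and $-\mathbb L_2$ of [1]. Thus $\Delta$ can be evaluated from the samples.

**Proposition 6.1.** *Fix nested tuples as in Section 3. Consider jump-free SISO systems $\Gamma$ of order $n$ without feedthrough, with $\|\Gamma\|_0<\infty$, whose Loewner model $\hat\Sigma$ is defined.*

*(a) If $\Delta(\Gamma)\ne0$, then $\|\Gamma-\hat\Sigma\|_0\ge\|\Gamma\|_0$.*

*(b) If $n\ge r_1+\dots+r_D$, the systems with $\Delta(\Gamma)=0$ lie in the zero set of a nonzero polynomial in the entries of the matrices $A_q,B_q,C_q$.*

**Proof of Proposition 6.1.** (a) A Schur complement gives

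$$
\Delta(\Gamma)=\det(\mathcal O_1\mathcal R_1)\,\det(\mathcal O_2\mathcal R_2)\,\det(I-\hat K_{2,1}\hat K_{1,2}).
$$

So $1$ is not an eigenvalue of $\hat K_{2,1}\hat K_{1,2}$, and Corollary 4.1(b) applies.

If the model is complex, apply the corollary to the real LSS of twice the orders that produces the real part of its output. This only adds the conjugate eigenvalues to the round trip, and it does not increase the error.

(b) The function $\Delta$ is rational in the entries. It suffices to find one jump-free system of order $n$, possibly complex, at which $\Delta$ is defined and nonzero. We may assume that some Loewner model is defined, since otherwise there is nothing to prove.

Multiply the matrix $\hat K_{1,2}$ of such a model by a scalar $t$, and call the result $\Sigma'$. By (2), its matrices $\mathcal R_q'$ and $\mathcal O_q'$ are invertible for $t$ near $1$. The polynomial $\det(I-t\hat K_{2,1}\hat K_{1,2})$ equals $1$ at $t=0$. We can therefore choose $t$ near $1$ so that $I-K_{2,1}'K_{1,2}'$ is invertible as well.

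Since $n\ge\sum_qr_q$, Procedure 3 can be applied to $\Sigma'$ with inner dimension $n$, over $\mathbb C$ if necessary. The resolvents of $\Gamma_\varepsilon$ are

$$
X_q\Phi_q'(s)Y_q+\frac{\varepsilon}{1+\varepsilon s}J_q.
$$

Because $Y_qX_p=K'_{p,q}$, the matrices $\mathcal R_q$ and $\mathcal O_q$ of $\Gamma_\varepsilon$ tend to $X_q\mathcal R_q'$ and $\mathcal O_q'Y_q$. Consequently,

$$
\lim_{\varepsilon\to0}\Delta(\Gamma_\varepsilon)=\det(\mathcal O_1'\mathcal R_1')\,\det(\mathcal O_2'\mathcal R_2')\,\det(I-K_{2,1}'K_{1,2}')\ne0.\qquad∎
$$

**Remark 6.1.** Every switching signal on a bounded interval extends to a signal with positive dwell time. Hence $\|\cdot\|_\tau$ increases to $\|\cdot\|_0$ as $\tau\downarrow0$, and the lower bound in (a) is approached at small positive dwell times. It is a worst-case statement. It does not conflict with the good accuracy reported in [1] for particular switching signals.

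### 6.2 An example

The evaporator example of [1] is the jump-free system

$$
A_1=\begin{bmatrix}-1&0\\0&-\frac12\end{bmatrix},\qquad A_2=\begin{bmatrix}-1&2\\-\frac12&-\frac12\end{bmatrix},\qquad B_q=\begin{bmatrix}0\\1\end{bmatrix},\qquad C_q=\begin{bmatrix}\frac12&\frac12\end{bmatrix}.
$$

It is $0$-stable, with common Lyapunov function $x_1^2+4x_2^2$. In [1] it is recovered exactly. Here we reduce it to orders $(1,1)$, using one right point $\lambda_q$ and one left point $\mu_q$ in mode $q$. Up to nonzero factors,

$$
\mathcal R_1=\begin{bmatrix}0\\1\end{bmatrix},\quad \mathcal R_2=\begin{bmatrix}2\\ \lambda_2+1\end{bmatrix},\quad \mathcal O_1=\begin{bmatrix}\mu_1+\frac12&\mu_1+1\end{bmatrix},\quad \mathcal O_2=\begin{bmatrix}\mu_2&\mu_2+3\end{bmatrix}.
$$

The two columns are always independent. The two rows are dependent exactly when $\mu_2=6\mu_1+3$. For every other choice at which the Loewner model is defined, Proposition 6.1(a) shows that it is no more accurate under arbitrary switching than the zero model.

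For instance, take the first points used in [1], namely $\lambda_1=-\frac32$, $\mu_1=2$, $\lambda_2=1$ and $\mu_2=0$. They give

$$
\hat A_1=-\tfrac12,\qquad \hat A_2=-1,\qquad \hat K_{1,2}=-2,\qquad \hat K_{2,1}=-\tfrac{11}{12}.
$$

Both reduced modes are stable. However, if they alternate with equal durations $t$, each period multiplies the state by $\frac{11}{6}e^{-3t/2}$. The model is unstable for $t<\frac23\ln\frac{11}{6}\approx0.404$.

## 7 Summary and conclusions

We have compared reduced models with and without coupling matrices, for stable jump-free original systems and the worst-case $L^2$ error. Under arbitrary switching, a minimal model with finite error can be replaced, with no loss of accuracy, by a jump-free model of order $\dim\ker(\mathcal K-DI)\le\min_qr_q$. Under a fixed positive dwell time, imitating a stable minimal model to arbitrary accuracy takes exactly $\operatorname{rank}\mathcal K$ states, and this can be $\sum_qr_q$. For small dwell times, the advantage over jump-free models of order $\min_qr_q$ is $O(\sqrt\tau)$, and this rate is optimal uniformly in the dimensions and the number of modes. For the Loewner framework, a determinant formed from the data certifies failure under fast switching, and it is generically nonzero when $n\ge\sum_qr_q$.

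The systems in Theorem 5.2 depend on $\tau$, and the models used there have unequal orders. We have not determined the best exponent for a single fixed system, or for models with $r_1=\dots=r_D$. In both cases Theorem 5.1 shows that it is at least $1/2$.
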